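# Unwrap: The Communication Price of Server-Side Weights in Linearly Homomorphic Aggregation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Homomorphic encryption lets a federated learning server average updates that it cannot read. If the server picks real-valued weights after the clients have encrypted, $b$ bits of precision customarily take a modulus of about $2b$ bits. We determine how much of this cost is necessary when the server applies to each ciphertext a linear map determined by that client's weight and adds the results. Inputs are worst-case, and encoders and decoders are arbitrary.

Let $U$ and $D$ be the upload and download in bits per coordinate, with $n$ clients. Let $b\to\infty$ with $n/b^2\to\infty$ and $\log n=o(b)$. Without rescaling, every scheme with $U,D=O(b)$ satisfies
$$b/U+b/D\le 1+o(1),$$
and this trade-off is tight. The optimal total is therefore $(4+o(1))b$. Rescaling breaks this barrier. We present Unwrap, a CKKS scheme with total $(2+o(1))b$, where the standard pipeline uses about $3b$. If rescaling is modeled as independent uniform noise costing $\kappa$ bits per returned coefficient, the optimal total is $2b+\Theta(\sqrt{\kappa b})$, provided that $\kappa=o(b)$, $n\ge2^{\kappa+2}b^2$ and $\log n=O(\sqrt{\kappa b})$.

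## KEYWORDS

Federated Learning, Homomorphic Encryption, Communication Lower Bounds

## 1 INTRODUCTION

Encrypting model updates protects them from the server, but makes them much larger. Pack, due to Zuo, Su, Li and Zhang [18], reduces this cost by shrinking the ciphertext modulus of CKKS [5]. Its clients repair the resulting errors with a regression model and a weight filter, and traffic falls by 3.1×.

One reason Zuo et al. give for preferring CKKS to Paillier [14] is that several federated algorithms need multiplications at the server. Such a multiplication has a price. The product of a $b$-bit update and a $b$-bit weight has $2b$ bits, and the uploaded ciphertext must leave room for all of them. Rescaling then discards the lower half. Pack's measurements show this ratio: for ResNet-18, one round uploads 12.63 GB and downloads 6.40 GB [18, Table 5].

It is not obvious that this room is needed. A client could split its values into digits, embed them in a number field, or encode millions of coordinates jointly. The receiver could use a corrector much stronger than linear regression. Counting possible answers shows only that about $b$ bits must travel in each direction.

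In this paper, we settle the question asymptotically for servers that weight each ciphertext linearly and add the results. Our contributions are as follows. The first two concern worst-case inputs in the regime $b\to\infty$, $n/b^2\to\infty$, $\log n=o(b)$ and $U,D=O(b)$.

1. **Without rescaling, the rates $b/U$ and $b/D$ sum to at most $1+o(1)$.** This holds for all finite abelian plaintext groups, encoders, decoders and batch sizes. Digit splitting approaches every point of the boundary.
2. **The doubled upload of the standard pipeline is necessary.** If the sum is accumulated in a space no larger than one upload, then $U\ge(2-o(1))b$. No subsequent rescaling, correction or filtering changes this.
3. **Several rescaled sums remove the doubling.** Unwrap returns $k$ short ciphertexts per uploaded one and needs $U\approx(1+1/k)b$. In a uniform-noise model of rescaling, and in the range of parameters given in the abstract, its excess $\Theta(\sqrt{\kappa b})$ over $2b$ is optimal.

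To our knowledge, no lower bound beyond counting was known for arbitrary encodings. Our main tool is an entropy inequality for homomorphisms of finite abelian groups (Proposition 2).

## 2 PRELIMINARIES

Logarithms are binary, $|\cdot|$ on vectors is the Euclidean norm, and $\lfloor\cdot\rceil$ rounds to the nearest integer. Fix an integer $b\ge1$ and put $\varepsilon=2^{-b}$. Client $i\in\{1,\dots,n\}$ holds $x_i\in[0,1]^d$, and the server holds weights $\lambda_i\in[0,1]$. The receiver wants
$$y=\sum_{i=1}^n\lambda_ix_i$$
to within $\varepsilon$ per coordinate.

An additively homomorphic scheme encrypts elements of a finite abelian group. Adding ciphertexts and multiplying them by integers or plaintext polynomials act on that group as homomorphisms. For Paillier, the group is the plaintext space.

For CKKS with modulus $Q$ and ring dimension $N$, the group is $\mathbb Z_Q^N$. The encrypted element is the *phase* of the ciphertext, which includes the encryption noise. We place data in the polynomial coefficients. *Rescaling* to a smaller modulus $q$ preserves the phase, viewed as a fraction of the modulus, up to rounding noise. For a ternary key, this noise is at most $(N+1)/(2q)$ per coefficient. Thus $\beta+\kappa$ bits of modulus, with $\kappa=\lceil\log(N+1)\rceil$, deliver a point of $\mathbb R/\mathbb Z$ to within $2^{-\beta-1}$.

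We count the bits of these groups and moduli. Ciphertexts can be larger. For example, the two ring elements of a CKKS ciphertext double every figure below.

## 3 UNWRAP: DESIGN AND ALGORITHMS

Both constructions treat each coordinate separately, so we describe them for $d=1$.

### 3.1 Digit Splitting

This folklore construction uses no rescaling. Fix integers $p,q\ge1$ and set
$$b'=b+\lceil\log(n(p+1))\rceil,\quad A=\lceil b'/p\rceil,\quad B=\lceil b'/q\rceil,\quad Q=np2^{A+B}.$$
Client $i$ approximates $x_i$ by $\sum_{a=0}^{p-1}x_{i,a}2^{-(a+1)A}$, with digits in $\{0,\dots,2^A-1\}$, and encrypts the digits modulo $Q$.

The server approximates $\lambda_i2^{-aA}$ by $\sum_{l=1}^q\mu_{i,a,l}2^{-lB}$, with digits in $\{0,\dots,2^B-1\}$. It returns the sums $S_l=\sum_{i,a}\mu_{i,a,l}x_{i,a}$. The receiver outputs $\sum_lS_l2^{-A-lB}$.

### 3.2 Wrapping and Unwrapping

Digit splitting sends the low-order bits of every partial product. Unwrap lets the high-order bits overflow and rescales the low-order bits away. Each returned ciphertext then carries one window of the binary expansion of $y$. Consecutive windows overlap slightly, which lets the receiver undo the overflow.

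Let $k\ge1$ be the number of windows. Let $\sigma\ge1$ bound the rounding error plus the noise of a fresh ciphertext. Set
$$\nu=\lceil\log n\rceil,\quad t=\Big\lceil\frac{b+\nu+2}{k}\Big\rceil,\quad b'=b+\nu+\lceil\log\sigma\rceil+1,\quad Q=2^{b'+t+\nu+3}.$$

> **Algorithm 1: Unwrap**
>
> **Client $i$:** Send an encryption $c_i$ of $\lfloor2^{b'}x_i\rceil$ modulo $Q$.
>
> **Server:** For $l=1,\dots,k$, compute $\sum_i\lfloor2^{lt}\lambda_i\rceil\,c_i$, rescale it to modulus $2^{t+2+\kappa}$, and send it.
>
> **Receiver:**
> 1. Decrypt and divide by the modulus, obtaining $z_1,\dots,z_k\in\mathbb R/\mathbb Z$.
> 2. Set $\theta_0=0$. For $l=1,\dots,k$, let $\theta_l$ be the real representative of $z_l$ nearest to $2^t\theta_{l-1}$.
> 3. Output $2^{\nu+3-(k-1)t}\theta_k$.

## 4 THEORETICAL ANALYSIS

A scheme may use a random string $\omega$, independent of the inputs and weights, which includes keys, dithers and encryption noise. All maps below may depend on $\omega$.

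**Assumption 1 (Encoding).** Client $i$ submits $f_i(x_i)\in G_i$, where $G_i$ is a finite abelian group with $\log|G_i|\le Ud$. The map $f_i$ is arbitrary but does not depend on the weights.

**Assumption 2 (Linear aggregation).** The server computes
$$S=\sum_i\varphi_{i,\lambda_i}(f_i(x_i)),$$
where each $\varphi_{i,\lambda}:G_i\to M$ is a homomorphism into an abelian group $M$. There are two variants.

- In an **exact scheme**, $M$ is finite, $\log|M|\le Dd$, and the receiver obtains $S$.
- In a **rescaled scheme**, $M=(\mathbb R/\mathbb Z)^L$ and the receiver obtains $S+E$. The coordinates $E_l$ are independent of each other and of everything else, and are uniform on centered arcs of length $2^{-\beta_l}\le1$. We require $\sum_l(\beta_l+\kappa)\le Dd$, where $\kappa\ge1$ is an integer.

**Assumption 3 (Precision).** From what it obtains, together with $\omega$ and all the weights, the receiver computes an estimate $\hat y$. For all inputs and weights, $\mathbb E|\hat y-y|^2\le d\varepsilon^2$.

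### 4.1 Exact Schemes

**Theorem 1.** Under Assumptions 1–3, every exact scheme satisfies
$$\frac{UD}{U+D}\ \ge\ b-4-\frac{16\,b\,(D+b+\log n)}{\sqrt n}.$$

The proof is in Appendices B–E. The bound does not involve $d$, so batching cannot evade it. Appendix A proves the matching upper bound.

**Proposition 1.** Digit splitting is an exact scheme. For fixed $p$ and $q$,
$$U=(1+p/q)b+O(\log2n),\qquad D=(1+q/p)b+O(\log2n).$$

**Corollary 1.** Let $b\to\infty$ with $n/b^2\to\infty$ and $\log n=o(b)$. Exact schemes with $U,D=O(b)$ satisfy:

1. $b/U+b/D\le1+o(1)$. Conversely, every pair of positive rates with sum one can be approached.
2. $U+D\ge(4-o(1))b$.
3. If $D\le kU$ for a fixed $k$, then $U\ge(1+1/k-o(1))b$.

*Proof.* Theorem 1 gives $UD/(U+D)\ge(1-o(1))b$, which rearranges to the first bound. The left side is at most $(U+D)/4$, and at most $kU/(k+1)$ when $D\le kU$. Proposition 1 gives the limiting rates $q/(p+q)$ and $p/(p+q)$. ∎

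Part 3 also applies to CKKS. Suppose the server forms $k$ weighted sums per uploaded ciphertext at the upload modulus, and then compresses them in any way. These sums are determined by their phases, the weights and $\omega$. Hence the scheme before compression is exact, with $D=kU$. The multiply–add–rescale pipeline is the case $k=1$.

### 4.2 Rescaled Schemes

**Theorem 2.** Unwrap has error at most $\varepsilon$ in every coordinate whenever the rescaling noise is at most $2^{-t-3}$, whatever its distribution. In particular, it is a rescaled scheme, with
$$U\le b+b/k+3\nu+\log\sigma+8,\qquad D\le b+k(\kappa+3)+\nu+2.$$

In the regime of Corollary 1, with $k$ and $\sigma$ fixed, this upload is optimal to first order among schemes that form $k$ sums. The next theorem covers all rescaled schemes.

**Theorem 3.** There is an absolute constant $c>0$ such that, under Assumptions 1–3, every rescaled scheme with $n\ge2^\kappa b(D+1)$ satisfies $U,D\ge b-3.1$ and
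$$(U-b+5\kappa)(D-b+5\kappa)\ \ge\ c\,\kappa b.$$

Theorems 2 and 3 are proved in Appendices A and F.

**Corollary 2.** Let $b\to\infty$ with $\kappa=o(b)$, $n\ge2^{\kappa+2}b^2$ and $\log n=O(\sqrt{\kappa b})$. The optimal value of $U+D$ over rescaled schemes is $2b+\Theta(\sqrt{\kappa b})$.

*Proof.* For the upper bound, take $k=\lceil\sqrt{b/\kappa}\rceil$ and constant $\sigma$. The lower bound is immediate if $D>3b$. Otherwise Theorem 3 applies and gives $U+D\ge2b+2\sqrt{c\kappa b}-10\kappa$. ∎

### 4.3 Security and Time Complexity

The lower bounds use no security assumption. In Unwrap, the server receives ordinary CKKS ciphertexts and no evaluation keys. Against an honest-but-curious server that sees no decryptions, confidentiality is that of CKKS at the chosen parameters. The server performs $k$ integer scalar multiplications per uploaded ciphertext. Decoding takes $O(k)$ arithmetic operations per coordinate and does not use the weights.

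### 4.4 Generality

The receiver may use its own input, as Pack's corrector and filter do. Fixing that input to zero gives a scheme in our model with $n-1$ clients.

The weights may also be required to sum to one. Give the first $n-1$ clients weights $2^{-\nu}\lambda_i$, and give the remainder to a last client with input zero. This yields a scheme in our model with precision $b-\nu$, so Corollary 1 is unchanged.

The lower bounds concern a single aggregation. They do not cover weights announced before encryption, which clients can apply themselves. Nor do they cover a map $\varphi_i$ that depends on other clients' weights, or nonlinear operations such as bootstrapping.

## 5 PERFORMANCE EVALUATION

This comparison is analytic, and we ran no experiments.

**Table 1: Leading terms in the regime of Corollary 1, with $\kappa=o(b)$ and fixed $\sigma$.**

| Scheme | $U$ | $D$ | Total |
|---|---|---|---|
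| Best exact scheme | $2b$ | $2b$ | $4b$ |
| Multiply, add, rescale | $2b$ | $b$ | $3b$ |
| Unwrap, fixed $k$ | $(1+1/k)b$ | $b$ | $(2+1/k)b$ |
| Unwrap, $k=\lceil\sqrt{b/\kappa}\rceil$ | $b$ | $b$ | $2b$ |

The gain in total traffic requires $b$ to be well above $\kappa$. Take $n=64$, $\sigma=32$ and $\kappa=14$. At $b=64$, moving from one window to two changes $(U,D)$ from $(157,88)$ to $(121,104)$. At $b=8$, it changes $(45,32)$ to $(37,48)$, which lowers the upload but raises the total. We therefore claim no saving in total traffic at Pack's low precision. Theorem 1 likewise gives no numerical bound for its 20 to 40 participating clients.

## 6 RELATED WORK

BatchCrypt [17] and Pack [18] reduce traffic by packing and by a smaller modulus, respectively. Chen et al. [3] prove communication lower bounds for unweighted secure aggregation by bounding the cost of describing the mean. Applied here, that argument gives about $b$ bits per coordinate.

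Costache et al. [6] bound the plaintext parameters needed by particular fixed-point encodings. Wang, Jia and Jafar [16] find a price of precision for a particular family of codes for distributed matrix multiplication. The closest result in spirit is that of Glebsky, Gordon and Henson [8], who show that finite associative rings cannot approximate the real field arbitrarily well. Their theorem is qualitative. Theorem 1 gives the sharp cost of a single layer of real scalar multiplications.

Cheon et al. [4] reduce the modulus consumed by a CKKS ciphertext multiplication by splitting ciphertexts. High-rate fully homomorphic encryption [2, 7] approaches rate one for general computations, using nonlinear evaluation outside our model. Unwrap's decoding step is classical phase unwrapping, known in lattice cryptography as gadget inversion [13]. Our contribution there is its use to shorten the upload, together with the matching converse.

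Our proofs use standard entropic sumset inequalities [12, 15] and the filtration idea of Harder and Narasimhan [10]. Lemma 1 follows the doubling method of [1, 9] and is a close relative of the subgroup extremality theorem of Lau and Nair [11].

## 7 CONCLUDING REMARKS

For a server that weights each ciphertext linearly, at high precision and with many clients, exact arithmetic costs $4b$ bits per coordinate to first order. With rescaling, the cost is $2b$. This gives a provable form of the advantage that Zuo et al. attribute to CKKS. It remains open whether Corollary 1 holds when $n$ grows arbitrarily slowly, or when the server's maps may depend on the whole weight vector.

## APPENDIX

### A Correctness of the Constructions

**Proof of Proposition 1.** Each $S_l$ lies in $[0,Q)$, so it is recovered as an integer. Every digit expansion has error at most $2^{-b'}$, and $x_{i,a}2^{-A}\le1$. The total error is thus at most $n(p+1)2^{-b'}\le\varepsilon$. Finally, $U=p\log Q$ and $D=q\log Q$, where $\log Q=b/p+b/q+O(\log2np)$. ∎

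**Proof of Theorem 2.** Write the phase of $c_i$ as the integer $2^{b'}\tilde x_i$. Then $|\tilde x_i-x_i|\le\varepsilon/(2n)$ and $|\tilde x_i|\le2$. Put $\tilde y=\sum_i\lambda_i\tilde x_i$ and $\theta=2^{-\nu-3}\tilde y$. Then $|\tilde y-y|\le\varepsilon/2$ and $|\theta|\le1/4$.

Before rescaling, the $l$-th normalized phase is, modulo 1,
$$2^{-t-\nu-3}\sum_i\lfloor2^{lt}\lambda_i\rceil\tilde x_i.$$
This is within $n2^{-t-\nu-3}\le2^{-t-3}$ of $2^{(l-1)t}\theta$. Hence $z_l\equiv2^{(l-1)t}\theta+\eta_l$ with $|\eta_l|\le2^{-t-2}$.

Since $|\theta+\eta_1|\le3/8$ and $|2^t\eta_{l-1}-\eta_l|\le3/8$, induction gives $\theta_l=2^{(l-1)t}\theta+\eta_l$. The output is therefore within $2^{\nu+1-kt}\le\varepsilon/2$ of $\tilde y$. The costs are $U=\log Q$ and $D=k(t+2+\kappa)$, with every $\beta_l=t+2$. Substituting the parameters gives the stated bounds. ∎

### B Entropy Tools

**Notations.** We write $H$ for Shannon entropy and $h$ for entropy with respect to Haar measure. That measure is counting measure on finite groups, and Lebesgue measure on tori and on $\mathbb R^d$. For independent $A$ and $B$ in an abelian group, define
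$$\|B\|_A=I(B;A+B).$$
This equals $h(A+B)-h(A)$ when $A$ has a density, and $H(A+B)-H(A)$ for finitely supported variables. All entropies that we use are finite.

In (1)–(4), distinct letters denote independent variables unless stated otherwise. Data processing gives, for every integer $a$,
$$\|B\|_{A+C}\le\|B\|_A,\qquad\|aB\|_{aA}\le\|B\|_A.\tag{1}$$
Since $\|B\|_A\le\|B+C\|_A=\|C\|_A+\|B\|_{A+C}$, it follows that
$$\|B+C\|_A\le\|B\|_A+\|C\|_A,\qquad\|B\|_A\le\|C\|_A+\|B\|_C.\tag{2}$$

Suppose $B_1,B_2,\dots$ are functions of one variable $x$, and $x,A_1,A_2,\dots$ are independent. The variables $A_t+B_t$ are independent given $x$, so $I(x;(A_t+B_t)_t)\le\sum_tI(x;A_t+B_t)$. Hence
$$\Big\|\sum_tB_t\Big\|_{\sum_tA_t}\le\sum_t\|B_t\|_{A_t}.\tag{3}$$

For finitely supported $B$ and $C$,
$$h(A-B)+H(C)\le h(A-B,B+C)=h(A+C,B+C)\le h(A+C)+H(B+C).$$
This is Ruzsa's triangle inequality, which we use in the form
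$$\|-B\|_A\le\|C\|_A+\|B\|_C.\tag{4}$$

Finally, if $x$ takes finitely many values in $\eta\mathbb Z^d$, then
$$\mathbb E|\hat x-x|^2\le4d\eta^2\quad\Longrightarrow\quad H(x\mid\hat x)\le3.1d.\tag{5}$$
To see this, let $\xi$ be independent and uniform on $[-\eta/2,\eta/2)^d$. The Gaussian entropy bound gives
$$H(x\mid\hat x)=h(x+\xi\mid\hat x)-d\log\eta\le\tfrac d2\log\big(2\pi e(4+\tfrac1{12})\big)<3.1d.$$

### C An Inequality for Finite Abelian Groups

Let $\chi_1,\dots,\chi_r:G\to M$ be homomorphisms of finite abelian groups. Put $g=\log|G|$ and $m=\log|M|$, and read $0/0$ as $0$.

**Proposition 2.** Let $X\in G$ and $W\in M$ be independent. Every integer combination $\psi$ of $\chi_1,\dots,\chi_r$ satisfies
$$\|\psi X\|_W\le\frac{gm}{g+m}+\sum_j\|\chi_jX\|_W.$$

The bound does not depend on the size of the integer coefficients. Call a pair of subgroups $(G',M')$ *closed* if $\chi_jG'\subseteq M'$ for all $j$.

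**Lemma 1.** For $w\in[0,1]$ and independent $X,W$, let
$$\Phi(X,W)=(1-w)H(X)-wH(W)-w\sum_j\|\chi_jX\|_W.$$
Then $\Phi$ is at most the maximum of $(1-w)\log|G'|-w\log|M'|$ over closed pairs.

*Proof.* By compactness, $\Phi$ has a maximizer $(X,W)$. Translations do not change $\Phi$, so assume that both supports contain zero. Take independent copies and put $X^+=X_1+X_2$ and $W^+=W_1+W_2$. Given $(X^+,W^+)$, the variables $X_1$ and $W_1$ are independent. The chain rule gives
$$\begin{aligned}
2H(X)&=H(X^+)+H(X_1\mid X^+,W^+),\\
2H(W)&=H(W^+)+H(W_1\mid X^+,W^+),\\
2H(W+\chi_jX)&\ge H(W^++\chi_jX^+)+H(W_1+\chi_jX_1\mid X^+,W^+).
\end{aligned}$$
The entropies in the last line enter $\Phi$ with coefficient $-w$. Therefore $2\max\Phi\le\Phi(X^+,W^+)+\max\Phi$, and $(X^+,W^+)$ is also a maximizer.

Under repeated doubling, the two laws converge to the uniform laws on the subgroups $G'$ and $M_0$ generated by their supports. By continuity,
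$$\max\Phi=(1-w)\log|G'|-w\log|M_0|-w\sum_j\log[M_0+\chi_jG':M_0].$$
Put $M'=M_0+\sum_j\chi_jG'$. The pair $(G',M')$ is closed, and $[M':M_0]\le\prod_j[M_0+\chi_jG':M_0]$. ∎

**Proof of Proposition 2.** We first build a chain of closed pairs
$$(0,0)=(G^0,M^0)\subsetneq\dots\subsetneq(G^\tau,M^\tau)=(G,M).$$
At step $a$, choose among the closed pairs strictly containing the previous one a pair that maximizes
$$w_a=\frac{g_a}{g_a+m_a},\quad\text{where } g_a=\log[G^a:G^{a-1}],\quad m_a=\log[M^a:M^{a-1}].$$
Then $w_{a+1}\le w_a$, since otherwise pair $a+1$ would have been a better choice at step $a$. By the same maximality, every closed pair $(G',M')$ of the layer $(G^a/G^{a-1},M^a/M^{a-1})$ satisfies $(1-w_a)\log|G'|\le w_a\log|M'|$.

Now let $X_a=X\bmod G^a$ and $W_a=W\bmod M^a$, and define
$$p_a=H(X_{a-1}\mid X_a),\qquad q_a=m_a-H(W_{a-1}\mid W_a),$$
$$e_{a,j}=H(W_{a-1}+\chi_jX_{a-1}\mid X_a,W_a)-H(W_{a-1}\mid W_a)\ge0.$$
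Given $(X_a,W_a)$, the variables $X_{a-1}$ and $W_{a-1}$ are independent and lie in cosets of the layer groups. Apply Lemma 1 in that layer with $w=w_a$, and average over $(X_a,W_a)$. This gives
$$(1-w_a)p_a+w_aq_a\le\frac{g_am_a}{g_a+m_a}+\sum_je_{a,j}.$$

We sum this over $a$. The variable $W_a+\chi_jX_a$ is a function of $(X_a,W_a)$, so the chain rule gives $\sum_ae_{a,j}\le\|\chi_jX\|_W$. The function $gm/(g+m)=\min_\theta\{\theta^2g+(1-\theta)^2m\}$ is superadditive. Thus
$$\sum_a\big[(1-w_a)p_a+w_aq_a\big]\le\frac{gm}{g+m}+\sum_j\|\chi_jX\|_W.\tag{6}$$

For every $0\le c\le\tau$ we have $\psi G^c\subseteq M^c$. So $(X_c,W_c)$ determines $W+\psi X$ modulo $M^c$, and
$$\|\psi X\|_W\le H(X_c)+H(W_c)+\log|M^c|-H(W)=\sum_{a>c}p_a+\sum_{a\le c}q_a.$$
Average these bounds with weights $w_c-w_{c+1}\ge0$, where $w_0=1$ and $w_{\tau+1}=0$. The right side becomes the left side of (6). ∎

### D Hiding One Client

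From now on, all entropies and informations are conditional on $\omega$. The inequalities (1)–(4) and Proposition 2 hold for each value of $\omega$, and hence on average. Copies of a variable share $\omega$ and are otherwise independent.

Inputs are drawn uniformly from $\{0,\varepsilon,\dots,1-\varepsilon\}^d$. We record a client's contribution together with its intended value:
$$Y_{i,\lambda}=\big(\varphi_{i,\lambda}f_i(x),\ \lambda x\big)\in M\times\mathbb R^d.$$
Let $R=(E,\varepsilon Z)$, where $Z$ is an independent standard Gaussian vector and $E=0$ for exact schemes. For $A=(W,V)$ with a density, define
$$u(A)=h(V\mid W)-h(\varepsilon Z).$$
This measures how poorly the encoded sum determines its value. For independent $B$,
$$u(A)\le u(A+B)\le u(A)+\|B\|_A.\tag{7}$$
The first inequality follows by conditioning on $B$. The second holds because adding $B$ cannot decrease the entropy of the first component.

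A *background* is a variable $\Gamma=R+\sum_{i\in I}Y_{i,\lambda_i}$, for a set $I$ of clients with fixed weights and independent inputs. Give every other client input zero and weight zero, so that its contribution is a constant determined by $\omega$. By Assumption 3, the first component of $\Gamma$ predicts the second with mean squared error at most $2d\varepsilon^2$. The entropy of the first component exceeds $h(E)$ by at most $Dd$. Hence
$$u(\Gamma)\le d/2,\qquad h(\Gamma)-h(R)\le(D+\tfrac12)d.\tag{8}$$

Next, give one client weight one and treat all the others as above. By (5), the receiver's observation carries at least $d(b-3.1)$ bits about that client's input. Therefore
$$H(f_i(x))\ge d(b-3.1),\quad\text{and, for rescaled schemes,}\quad\sum_l\beta_l\ge d(b-3.1).\tag{9}$$

**Lemma 2.** Let $\delta=3(D+1)d/n$. There are a client $i$ and independent backgrounds $\Gamma_1,\Gamma_2,\Gamma_3$, on disjoint sets not containing $i$, such that $\|Y_{i,\lambda}\|_{\Gamma_t}\le\delta$ for all $\lambda\in[0,1]$ and $t=1,2,3$.

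*Proof.* Start with three empty backgrounds and examine the clients in order. If $\|Y_{i,\lambda}\|_{\Gamma_t}>\delta$ for some $\lambda$ and $t$, add client $i$ to $\Gamma_t$ with weight $\lambda$. This raises $h(\Gamma_t)$ by more than $\delta$. By (8), each background receives fewer than $n/3$ clients. So some client cannot be added, and we stop at the first such client. ∎

We fix this client and drop the index $i$.

### E Proof of Theorem 1

Write $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3=(W,V)$ and $X=f(x)$. For a homomorphism $\psi:G\to M$, put
$$\Lambda(\psi)=\|(\psi X,0)\|_\Gamma=H(W+\psi X\mid V)-H(W\mid V).$$
Consider the following maps, whose intended values are zero or tiny:
$$\chi_j=2\varphi_{2^{-j-1}}-\varphi_{2^{-j}}\quad(0\le j<b),\qquad\chi_b=\varphi_\varepsilon.$$
Telescoping gives $\varphi_1=2^b\chi_b-\sum_{j<b}2^j\chi_j$. Apply Proposition 2 for each value of $(\omega,V)$. Since $gm/(g+m)$ is nondecreasing in both arguments,
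$$\Lambda(\varphi_1)\le\frac{UD}{U+D}\,d+\sum_{j=0}^b\Lambda(\chi_j).\tag{10}$$

**The left side.** Up to a known constant, $W+\varphi_1X$ is the server's output in a legitimate run. Decode it and subtract $V$. The result estimates $x$, with error equal to the decoding error minus three independent copies of $\varepsilon Z$. By (5),
$$\Lambda(\varphi_1)=I(x;W+\varphi_1X,V)\ge d(b-3.1).$$

**The terms with $j<b$.** Let $C$ be a sum of $\ell=\lceil\sqrt n\rceil$ copies of $Y_\lambda$. By (2), $\|C\|_{\Gamma_3}\le\ell\delta$. By (1), the successive entropy increments of such sums are nonincreasing. Counting the possible values of $C$ then gives
$$\|Y_\lambda\|_C\le H(C)/\ell\le d(D+b+\log\ell)/\ell.$$
Since $\sqrt n\le\ell\le\min(2\sqrt n,n)$, inequality (4) yields
$$\|-Y_\lambda\|_{\Gamma_3}\le d(7D+6+b+\log n)/\sqrt n.$$
Evaluated at one and the same input $x$,
$$(\chi_jX,0)=Y_{2^{-j-1}}+Y_{2^{-j-1}}-Y_{2^{-j}}.$$
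Apply (3), with one background for each summand:
$$\Lambda(\chi_j)\le2\delta+\|-Y_{2^{-j}}\|_{\Gamma_3}\le d(13D+12+b+\log n)/\sqrt n.$$

**The last term.** We have $(\chi_bX,0)=Y_\varepsilon+(0,-\varepsilon x)$, and each coordinate of $x$ has variance at most $1/12$. By (3) and (1),
$$\Lambda(\chi_b)\le\delta+I(x;Z-x)\le\delta+\tfrac d2\log\tfrac{13}{12}\le\delta+0.06d.$$

The sum in (10) is therefore at most $0.06d+16bd(D+b+\log n)/\sqrt n$. Substituting in (10) proves the theorem. ∎

### F Proof of Theorem 3

All implied constants are absolute. By (9), $U,D\ge b-3.1$. So $\Delta_U=U-b+5\kappa$ and $\Delta_D=D-b+5\kappa$ are both at least $\kappa$. Write $\beta=\sum_l\beta_l=-h(E)$. From $\beta+\kappa L\le Dd$ and (9),
$$\kappa L\le d\Delta_D,\qquad\beta-d(b-3.1)\le d\Delta_D.\tag{11}$$
Put $s=2\lceil U-b+9\rceil$, so that $2\le s=O(\Delta_U)$. If $s>b$, then $\Delta_U=\Omega(b)$ and we are done. Otherwise put $J=\lfloor b/s\rfloor\ge1$. We construct a variable $A^*$ and bound $u(A^*)$ from both sides.

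**Step 1: a variable with small doubling.** Let
$$C=R+\sum_{j=0}^JY_{2^{-js}},$$
with independent inputs, and let $C_a$ be a sum of $2^a$ copies of $C$. Then $C_\kappa$ consists of $2^\kappa$ copies of $R$ and at most $2^\kappa b$ contributions of our client.

Adding $2^\kappa$ copies of $R$ to $R$ multiplies each arc length, and the Gaussian variance, by at most $2^{\kappa+1}$. By (1), (2), (11), Lemma 2 and the hypothesis on $n$,
$$\|C_\kappa\|_{\Gamma_1}\le(\kappa+1)(L+d/2)+2^\kappa b\delta=O(d\Delta_D).$$
For every $a\le\kappa$, (7) and (8) now give
$$u(C_a)\le u(C_\kappa+\Gamma_1)\le d/2+\|C_\kappa\|_{\Gamma_1}=O(d\Delta_D).\tag{12}$$

Entropy on the torus is at most zero, so $h(C_\kappa)\le h(\varepsilon Z)+u(C_\kappa)$. In the other direction, (5) gives
$$h(C_0)\ge h(R)+I(x;x+\varepsilon Z)\ge-\beta+h(\varepsilon Z)+d(b-3.1).$$
By (11) and (12), $h(C_\kappa)-h(C_0)=O(d\Delta_D)$. Hence, for some $a<\kappa$, the variable $A=C_a$ and a copy $A'$ satisfy
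$$\rho:=\|A'\|_A=h(C_{a+1})-h(C_a)=O(d\Delta_D/\kappa).$$

**Step 2: the upper bound.** With further copies $A_1$ and $A_2$, (2) and (3) give
$$\|2A'\|_A\le\|A_1+A_2\|_A+\|2A'\|_{A_1+A_2}\le4\rho.$$
Let $A^*=\sum_{t=0}^{s-1}2^tA^{(t)}$, where the $A^{(t)}$ are copies of $A$. By (7) and (1), adding the term with index $t\ge1$ raises $u$ by at most
$$\|2^tA^{(t)}\|_{2^{t-1}A^{(t-1)}}\le4\rho.$$
Together with (12), this gives
$$u(A^*)\le u(A)+4s\rho=O(d\Delta_D\Delta_U/\kappa).\tag{13}$$

**Step 3: overflow in the upload group.** For independent inputs $x_0,\dots,x_{s-1}$, put
$$X=\sum_t2^tf(x_t)\in G,\qquad v=\sum_t2^tx_t\in[0,2^s-1)^d,\qquad v'=v-x_0.$$
Each coordinate of $2^{s-1}x_{s-1}$ is uniform on $2^b$ points with spacing $2^{s-1-b}$. Thus every value of $\lfloor v'\rfloor$ has probability at most $2^{-(s-1)d}$. Since $x_0$ is independent of the other inputs, (9) gives
$$H(\lfloor v'\rfloor,X)\ge H(\lfloor v'\rfloor)+H(f(x_0))\ge d(s-1)+d(b-3.1).$$
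Moreover, $\lfloor v\rfloor-\lfloor v'\rfloor\in\{0,1\}^d$ and $H(X)\le Ud$. Therefore
$$H(\lfloor v\rfloor\mid X)\ge d\big(s-(U-b)-5.1\big).\tag{14}$$

**Step 4: the lower bound.** Because the maps $\varphi_\lambda$ are homomorphisms, $A^*$ has the independent summand
$$R+\sum_{j=1}^J\big(\varphi_{2^{-js}}X_j,\ 2^{-js}v_j\big),$$
where the pairs $(X_j,v_j)$ are copies of $(X,v)$. Let $V=\varepsilon Z+\sum_j2^{-js}v_j$ and $\mathbf X=(X_1,\dots,X_J)$. Apply (7), condition further on $(E,\mathbf X)$, and use the chain rule:
$$u(A^*)\ge I(v_1,\dots,v_J;V\mid\mathbf X)\ge\sum_{j=1}^J\Big[H(\lfloor v_j\rfloor\mid X_j)-H(\lfloor v_j\rfloor\mid V,v_1,\dots,v_{j-1})\Big].$$
From $V$ and $v_1,\dots,v_{j-1}$ one can compute
$$v_j+\sum_{l>j}2^{-(l-j)s}v_l+2^{js}\varepsilon Z.$$
This differs from $\lfloor v_j\rfloor$ by a vector in $[0,2)^d$ plus independent Gaussian noise of variance at most one per coordinate. After subtracting one from each coordinate, the mean squared error is at most $2d$. By (5), each subtracted entropy above is at most $3.1d$. With (14) and the choice of $s$,
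$$u(A^*)\ge Jd\big(s-(U-b)-8.2\big)\ge Jds/2\ge db/4.$$
Comparing this with (13) gives $\Delta_U\Delta_D=\Omega(\kappa b)$. ∎
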